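# The laws of rent and the number of capital goods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-product economies with $k$ lands, finitely many methods and a given positive rate of profit. Let the prices of the capital goods be given as functions of the rents. A positive continuous function on a compact set of rents can then be approximated by the demand for land if and only if it obeys the cyclical law of demand wherever those prices are constant. It takes exactly $k$ capital goods to approximate every such function. For $k\ge2$, it takes exactly two to obtain, as the set of equilibria, any finite set of positive rent vectors with prescribed signs summing to one: the oddity theorem has a converse. For $k\ge3$, three suffice to make the Ricardo-Lemke algorithm follow any continuous path of rents within any given error, with increasing demand, unique activity levels and no U-turn.

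**Keywords.** Capital theory, law of demand, oddity, rent, Ricardo-Lemke algorithm

**JEL classification.** B12, C62, D24, D33

## 1 Introduction

When the demand for corn grows on given lands, Ricardo (1817) expects corn to become dearer and the landlords to receive more. At a zero rate of profit this is correct, because a long-run equilibrium solves a linear programme. At a positive rate, methods are chosen according to one set of coefficients while lands are filled according to another, and much less is known. Bidard (2012) shows that, within a certain domain and degeneracies apart, the equilibria are of two colours, with one more white than black. As demand moves, the Ricardo-Lemke algorithm follows a path of equilibria and turns back at each change of colour. The equilibria it misses lie on closed loops. Is anything else true in general? Counterexamples dispose of conjectured laws one at a time. To settle the question, one must describe everything that can occur.

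We give such a description for single-product economies with $k$ lands and any fixed rate of profit $r>0$. It depends on the number of capital goods.

- Given the prices of the capital goods, the only restriction on a continuous demand for land is the cyclical law of demand among rent vectors that leave those prices unchanged. With $k$ capital goods the restriction can be made void, and with fewer it cannot (Theorem 1, Corollary 2).
- For $k\ge2$ and two capital goods, the count of colours is the only restriction on a finite set of regular equilibria with positive rents. One capital good is not enough (Theorems 2 and 3).
- For $k\ge3$ and three capital goods, the path of the algorithm and the loops are arbitrary. The path of rents remains arbitrary when uniqueness and the absence of U-turns are imposed. Two capital goods are not enough if their prices are affine in the rents (Theorems 4 and 5).

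The second result is exact. The first and the third hold up to an arbitrarily small uniform error, which is unavoidable with finitely many methods.

Section 2 sets out the model and the law that survives. Section 3 characterizes the demand for land. Section 4 builds economies with a prescribed curve of equilibria, which are used in Sections 5 and 6. Earlier work is discussed in Section 7.

*Notations:* $x\gg0$ means that all components of $x$ are positive, and $x\ge0\ [y]$ that $x\ge0$, $y\ge0$ and $x\cdot y=0$. The vector of ones is $\mathbf 1$, the unit vectors are the $e_j$, and $|\cdot|$ is the Euclidean norm.

## 2 Long-run equilibria and the law of demand

There are finitely many goods, one of which is corn, $k$ lands and homogeneous labour. Each of finitely many methods $i$ produces a single good. It has an output vector $f_i$, material inputs $K_i\ge0$, land inputs $\lambda_i\ge0$ and a labour input $\ell_i>0$. A *capital good* is a good that some method uses as an input, so corn is counted if it is used as seed. The wage is one, and wages and rents are paid at the end of the period. Every economy is assumed to be viable:

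(H) One method can be chosen for each good so that the matrix of material inputs per unit of output has spectral radius less than $1/(1+r)$.

Let $A$ and $B$ have rows $(f_i-K_i,-\lambda_i)$ and $((1+r)K_i-f_i,\lambda_i)$. For land areas $L\gg0$ and a final demand of $d>0$ units of corn, put $q=(-d,0,\dots,0,L)$. An *equilibrium* consists of activity levels $y$ and a vector $z$ of prices and rents such that

$$A^Ty+q\ge0\ \ [z],\qquad Bz+\ell\ge0\ \ [y].\tag{1}$$

We write $\rho\in\mathbb R^k_+$ for the rents and say that $\rho$ *supports* $y$. Since $A+B\ge0$, system (1) is of the type studied by Bidard (2012). His domain $\mathcal D$ consists of the vectors $q$ such that $q\gg B^Ty$ for some $y\ge0$. We then also write $(L,d)\in\mathcal D$.

Let $n$ be the total number of goods and lands. Add disposal and fallowing as costless processes, by appending $-I_n$ to $A$ and $I_n$ to $B$, and call the results $\bar A$ and $\bar B$. An equilibrium is *regular* if exactly $n$ processes break even, all of them are operated, and the corresponding square matrices $\bar A_I$ and $\bar B_I$ are nonsingular. It is *white* or *black* according as $\det\bar A_I/\det(-\bar B_I)$ is positive or negative.

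The Ricardo-Lemke algorithm follows the activity levels continuously as $q$ moves on a curve, and replaces a process when its level falls to zero. We start it from an equilibrium without rent. An equilibrium is *inaccessible* if no continuous path of equilibrium activity levels, with $(L,d)$ moving in $\mathcal D$, joins it to an equilibrium without rent.

For given rents, land is a cost of the same kind as labour, and the non-substitution theorem applies (Kurz and Salvadori, 1995, Chapter 5). There is exactly one price vector at which no method yields extra profits and every good has a method that breaks even. Such methods are *cost-minimizing* at $\rho$. Each price is an *admissible* function of $\rho$: the minimum of finitely many affine functions with nonnegative slopes and positive constant terms.

Let $p(\rho)$ be the price of corn and $\psi(\rho)\in\mathbb R^c$ the prices of the $c$ capital goods. The *demand for land* $X(\rho)$ is the set of land vectors used when cost-minimizing methods produce a net output of one unit of corn. In an equilibrium, the goods actually produced have the prices just described and are not in surplus. Hence $\rho$ is an equilibrium rent vector if and only if $L-dx\ge0\ [\rho]$ for some $x\in X(\rho)$.

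**Lemma 1** *If $\psi(\rho)=\psi(\rho')$ and $x\in X(\rho)$, then*

$$p(\rho')-p(\rho)\le x\cdot(\rho'-\rho).\tag{2}$$

*Equality holds if and only if the methods operated to obtain $x$ are also cost-minimizing at $\rho'$.*

**Proof.** Let $y$ be the activity levels behind $x$, and $K$ the capital goods they use. At rents $\rho'$, the total cost of $y$, normal profits included, exceeds its revenue by
$$x\cdot\rho'+\ell\cdot y+rK\cdot\psi(\rho')-p(\rho').$$
This is a sum of nonnegative terms, one for each operated method. The same expression at $\rho$ is zero. Subtracting gives both assertions. ∎

**Corollary 1** *Take two equilibria on the same lands, with demands $d<d'$ and $\psi(\rho)=\psi(\rho')$. Then $L\cdot\rho\le L\cdot\rho'$ and $p(\rho)\le p(\rho')$.*

**Proof.** Put $\Delta=L\cdot(\rho'-\rho)$. Inequality (2), applied in both directions, gives $\Delta/d'\le p(\rho')-p(\rho)\le\Delta/d$. Hence $\Delta\ge0$. ∎

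Ricardo's conclusions therefore hold at unchanged prices of the capital goods.

## 3 The demand for land

A function $x$ obeys the *cyclical law of demand* on a set if

$$\sum_{i=1}^N x(\rho^i)\cdot(\rho^{i+1}-\rho^i)\ge0\tag{3}$$

for every finite cycle $\rho^1,\dots,\rho^N,\rho^{N+1}=\rho^1$ in that set. An economy *generates $x$ within $\varepsilon$* on a set $S$ if, for every $\rho\in S$, every element of $X(\rho)$ is within $\varepsilon$ of $x(\rho)$.

All our constructions use capital goods whose prices depend on the rents although they take up very little land. This is where $r>0$ is needed.

**Lemma 2** *Let $\psi_1,\dots,\psi_c$ be admissible and $0<\nu<1$. There are viable industries for $c$ goods, each using only its own product, land and labour, with prices $\psi_1(\rho),\dots,\psi_c(\rho)$. Each method for good $m$ takes the land vector $\nu\lambda$ per unit of net output, where $\lambda$ is the slope of an affine piece of $\psi_m$.*

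**Proof.** Put $N=(1-\nu)/r$. For each piece $\lambda\cdot\rho+\ell$ of $\psi_m$, introduce a method that produces $1+N$ units of good $m$ from $N$ units of it, land $\nu\lambda$ and labour $\nu\ell$. As $1+N-(1+r)N=\nu$, it breaks even at the price $\lambda\cdot\rho+\ell$. ∎

**Theorem 1** *Let $r>0$, let $S\subset\mathbb R^k_+$ be compact, let $x:S\to\mathbb R^k_{++}$ be continuous, and let $\psi=(\psi_1,\dots,\psi_c)$ be admissible. The following are equivalent:*

*(a) For every $\varepsilon>0$, some economy with $c$ capital goods, whose prices are $\psi$, generates $x$ within $\varepsilon$ on $S$.*

*(b) The function $x$ obeys the cyclical law of demand on each set $S_\pi=\{\rho\in S:\psi(\rho)=\pi\}$.*

**Proof.** To derive (b) from (a), sum (2) around a cycle and let $\varepsilon$ tend to zero.

Assume (b), and take $\varepsilon$ smaller than every component of $x$ on $S$. Fix $\pi\in\psi(S)$. By Rockafellar's (1970, Theorem 24.8) characterization of cyclical monotonicity, there is a concave function $P$ with supergradient $x(\xi)$ at each $\xi\in S_\pi$. It can be taken finite, since $x$ is bounded. For $\eta>0$, put
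$$G(\rho)=\min_{\xi\in S_\pi}\big[P(\xi)+x(\xi)\cdot(\rho-\xi)+\eta|\rho-\xi|^2\big]-\eta|\rho|^2 .$$
This is a minimum of affine functions of $\rho$. At $\rho\in S_\pi$ the only minimizer is $\xi=\rho$, so $G$ is differentiable there, with gradient $x(\rho)-2\eta\rho$. Its supergradients near the compact set $S_\pi$ are therefore uniformly close to these values.

Take $\eta$ small, mollify $G$, and subtract a small multiple of $|\rho|^2$. This gives a smooth strongly concave function $G_\pi$ with $|\nabla G_\pi-x|<\varepsilon$ on $S_\pi$. By compactness, the inequality persists at all $\rho\in S$ for which $\psi(\rho)$ lies in some neighbourhood of $\pi$.

Cover $\psi(S)$ by finitely many such neighbourhoods, with functions $G_1,\dots,G_J$. Add the complement of $\psi(S)$, with $G_0=-|\rho|^2$. Let $(\chi_i)$ be a smooth partition of unity subordinate to this cover, and put
$$V(\rho,\pi)=\sum_i\chi_i(\pi)G_i(\rho)-C|\pi|^2+M\,\mathbf 1\cdot\pi .$$
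Fix a box containing $S\times\psi(S)$. On it, the Hessian of the sum in $\rho$ is uniformly negative definite and its other second derivatives are bounded. So $V$ is strongly concave there for large $C$, and $\nabla_\pi V\gg0$ for large $M$. Moreover $|\nabla_\rho V(\rho,\psi(\rho))-x(\rho)|<\varepsilon$ on $S$.

Produce the capital goods as in Lemma 2. For each $\xi$ in a finite net of $S$, introduce a method for one unit of corn whose cost, as a function of $(\rho,\pi)$, is the tangent plane of $V$ at $(\xi,\psi(\xi))$ plus a common constant. It uses land $\nabla_\rho V\gg0$ and capital goods $\nabla_\pi V/(1+r)$. Its labour input is positive if the constant is large.

At $(\rho,\psi(\rho))$, that tangent plane exceeds $V$ by at least a fixed multiple of $|\rho-\xi|^2$. For the net point nearest to $\rho$, the excess tends to zero with the mesh. For a fine net, therefore, every cost-minimizing corn method has $\xi$ close to $\rho$ and a land input within $2\varepsilon$ of $x(\rho)$. For small $\nu$, replacing its capital goods adds less than $\varepsilon$. ∎

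**Corollary 2** *Let $S\subset\mathbb R^k_+$ be compact. With $k$ capital goods, every continuous $x:S\to\mathbb R^k_{++}$ can be generated within any $\varepsilon>0$. If $S$ has an interior point, this is false for fewer than $k$ capital goods. If $S$ is finite, one capital good suffices.*

**Proof.** For $\psi(\rho)=\rho+\mathbf 1$, the sets $S_\pi$ have at most one point. If $S$ is finite, a single generic admissible affine function has the same property.

Now let $c<k$, and let $S$ contain a ball with centre $\rho^0$ and radius $R$. By the Borsuk-Ulam theorem, $\psi(\rho^0+u)=\psi(\rho^0-u)$ for some $u$ with $|u|=R$. Lemma 1 gives $(x^+-x^-)\cdot u\le0$ for $x^\pm\in X(\rho^0\pm u)$. Hence $x(\rho)=\mathbf 1+\rho$ cannot be generated within any $\varepsilon<R$. ∎

## 4 Economies with a prescribed curve of equilibria

Uniform approximation does not control the number or the colours of the equilibria. For that we need to approximate derivatives as well.

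Divide the lands into $c$ nonempty groups. Let $\Lambda$ be the $k\times c$ matrix of their indicator vectors, $E$ its range, and $\Pi$ the orthogonal projection onto $E$, which averages within groups. A *smooth model* is a pair of smooth maps $g,x:\mathbb R^k\to\mathbb R^k$ with the following properties:

(M₁) $g=-\nabla W$, where the Hessian of $W$ lies between two positive multiples of the identity.

(M₂) $x-g$ takes its values in $E$ and vanishes outside a compact set $Z\subset\mathbb R^k_{++}$, on which $g\gg0$ and $x\gg0$.

Then $g$ is a diffeomorphism, and $F=x\circ g^{-1}$ is the identity outside $g(Z)$.

**Lemma 3** *Take a smooth model, a number $\tau>0$, and finitely many points $\rho^i$ interior to $Z$. There is an orthant $O=a\mathbf 1+\mathbb R^k_+$, with $0<a<\tau$ and $g(Z)$ in its interior, for which the following holds. For arbitrarily small $h>0$ there are an economy with $c$ capital goods, each with a single method, a subdivision of $O$ into cells, and a continuous map $F_h:O\to\mathbb R^k$, affine on each cell, such that:*

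*(i) $(L,d)\in\mathcal D$ if and only if $L/d\gg\tau\mathbf 1$. The equilibrium activity vectors then correspond, bijectively and continuously in both directions, to the solutions $\beta$ of $F_h(\beta)=L/d$.*

*(ii) The supremum and the Lipschitz constant of $F_h-F$ tend to zero with $h$.*

*(iii) If $\beta\in g(Z)$, all supporting rents are within $O(h)$ of $g^{-1}(\beta)$.*

*(iv) If $\beta$ is interior to a cell on which $F_h$ is nonsingular, the equilibrium is regular. It is white if and only if $\det DF_h>0$ there.*

*(v) The ball of radius $h$ about $g(\rho^i)$ lies in a single cell, whose rent vector is exactly $\rho^i$.*

**Proof.** *The methods.* Choose a cube $Q=[a,a']^k$ with $0<a<\tau$ and $g(Z)$ in its interior. Cover it by a grid of mesh $h$. Put $\Phi(\beta)=W^*(-\beta)$, where $W^*$ is the convex conjugate. Then $-\nabla\Phi=g^{-1}$, and the Hessian of $\Phi$ is bounded as in (M₁). To each grid point $\beta$ attach the vector $v_\beta=F(\beta)\gg0$ and a number $w_\beta=\Phi(\beta)+O(h^2)$, to be specified below.

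Apply Lemma 2 to $\psi(\rho)=\Lambda^T\rho+\mathbf 1$. By (M₂), for a large $M\ge\tau$ we have $\beta+M\mathbf 1-v_\beta=\Lambda\kappa_\beta$ with $\kappa_\beta\gg0$. The *grid method* $\beta$ produces one unit of corn from capital goods $K_\beta=\kappa_\beta/(1+r-\nu)$, land $v_\beta-\nu\Lambda K_\beta$ and labour $w_\beta+M'-(1+r)\mathbf 1\cdot K_\beta$. These inputs are positive for small $\nu$ and large $M'$. Including the replacement of its capital goods, the method takes the land $v_\beta$. Its cost is

$$(\beta+M\mathbf 1)\cdot\rho+w_\beta+M'.\tag{4}$$

Add a *reserve method*, which produces one unit of corn from land $\tau\mathbf 1$ and a very large amount of labour.

*The cells.* For $\rho\ge0$, the cell of $\rho$ is the convex hull of the grid points that minimize $\beta\cdot\rho+w_\beta$, plus the cone spanned by the $e_j$ with $\rho_j=0$. By linear programming duality, these cells subdivide $O$.

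Suppose the cell of $\rho$ contains a point $\beta^0=g(\rho^0)$ with $\rho^0\in Z$. Let $H$ be the affine function of slope $-\rho$ that equals $w_\beta$ at the minimizers. It is at most $w_\beta$ at every grid point, so $H\le\Phi+O(h^2)$ on $Q$. Write $\beta^0=\sum\mu_\beta\beta+\omega$, as in the definition of the cell. By convexity,
$$H(\beta^0)=\sum\mu_\beta w_\beta\ge\Phi(\beta^0-\omega)-O(h^2)\ge\Phi(\beta^0)+\rho^0\cdot\omega-O(h^2),$$
and $\rho^0\cdot\omega\ge0$. Comparing $H$ with $\Phi$ at distance $h$ from $\beta^0$ now gives $|\rho-\rho^0|=O(h)$. In particular $\rho\gg0$ and the cell is bounded. For a minimizer $\beta$, strong convexity gives $|\beta-\beta^0|^2\le O(h^2)+O(h)|\beta-\beta^0|$. So every cell that meets $g(Z)$ has diameter $O(h)$.

Around each $g(\rho^i)$ take a simplex with vertices on the grid and diameter $O(h)$, containing the ball of radius $2h$. At its vertices, let $w_\beta$ be the value of the tangent plane of $\Phi$ at $g(\rho^i)$. At the other grid points, choose $w_\beta$ generically in $(\Phi(\beta),\Phi(\beta)+h^2)$. For small $h$ that simplex is the cell of $\rho^i$, which gives (v).

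The generators $(\beta,1)$ and $(e_j,0)$ of any cell are linearly independent. Indeed, a dependence would impose a linear relation on the $w_\beta$. Cells touching a chosen simplex are small and bounded, so the relation would involve a generic $w_\beta$. We may therefore define
$$F_h\Big(\sum\mu_\beta\beta+\omega\Big)=\sum\mu_\beta v_\beta+\omega .$$
On cells that miss $g(Z)$, both $F_h$ and $F$ are the identity. The other cells are grid simplices of diameter $O(h)$, so they have finitely many shapes up to scale. On those of full dimension, linear interpolation has error $O(h^2)$, and its derivative has error $O(h)$. This proves (ii).

*The equilibria.* If $L/d\gg\tau\mathbf 1$, the reserve method, together with a little of each capital industry, shows that $(L,d)\in\mathcal D$. Conversely, suppose $q\gg B^Ty$. The corn methods then have total level greater than $d$. Eliminating the capital industries shows that $L$ exceeds $\beta+M\mathbf 1$ per unit of grid method $\beta$, plus $\tau\mathbf 1$ per unit of the reserve method. Hence $L\gg d\tau\mathbf 1$.

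Let $L/d\gg\tau\mathbf 1$. The reserve method cannot be the only corn method operated, since rents would then be zero and it would be too costly. So all capital goods are produced, and (4) applies. If the reserve method is among the cheapest, some $\rho_j$ is very large. Every cheapest grid method then has $\beta_j=a$ and $v_\beta=\beta$. At most $d\tau<L_j$ units of land $j$ are used, which contradicts $\rho_j>0$. The same argument applies to the equilibria of the economy without the reserve method, so the two economies have the same equilibria.

Their conditions say exactly this: the corn shares $\mu_\beta$ and the fallow land $\omega$ per unit of demand describe a point of the cell of $\rho$, and its image by $F_h$ is $L/d$. This proves (i), and (iii) follows from the estimate on $|\rho-\rho^0|$.

*The colours.* Use the rows of the capital industries to clear the capital columns of $\bar A_I$ and $-\bar B_I$. The pivots are $1$ and $\nu$ respectively, both positive. What remains of a corn row is $(1,-v_\beta)$ in the first matrix and $(1,-\beta-M\mathbf 1)$ in the second. A fallowing row is $(0,-e_j)$ in both. Column operations remove $M\mathbf 1$, and the ratio of the remaining determinants is $\det DF_h$. The other conditions of regularity follow from the independence of the generators. ∎

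We next construct smooth models. Let $s(\rho)$ be the mean of the rents, and fix $U=\{\rho\gg0:s(\rho)<R\}$. Note that $\Pi U=U\cap E$. Fix a function $t_0=t_1-\alpha s$, with $\alpha>0$, which is positive on $\overline U$.

A *track* is a properly embedded smooth curve $\Gamma\subset\mathbb R^k$, made of one line and finitely many circles, which coincides with the diagonal $\mathbb R\mathbf 1$ outside a compact subset of $U$ and on which $\Pi$ is an embedding. A *level function* is a smooth function $t$ on $\mathbb R^k$, positive on $U$ and equal to $t_0$ outside a compact subset of $U$. It will be the reciprocal of demand.

**Lemma 4** *Let $c=2$ or $3$. Every track $\Gamma$ has an orientation, by increasing $s$ at the ends of its line, with the following property. For every level function $t$ there is a smooth model such that:*

*(i) $x(\rho)\in\mathbb R\mathbf 1$ if and only if $\rho\in\Gamma$. At such a point, $x(\rho)=t(\rho)\mathbf 1$ and $x$ is transverse to $\mathbb R\mathbf 1$.*

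*(ii) At $g(\rho)$, for $\rho\in\Gamma$, the sign of $\det DF$ is opposite to that of the derivative of $t$ along $\Gamma$.*

*(iii) On $\overline U$, the maps $g$ and $x$ are as close as we wish to $t_0\mathbf 1$ and $t\mathbf 1$. In particular, $Z$ may be enlarged to contain any compact subset of $U$.*

**Proof.** Write $\rho=\pi+\sigma$ with $\pi=\Pi\rho$, and $\pi=s\mathbf 1+u$ with $u\in E_0=E\cap\mathbf 1^\perp$.

Since $\Pi$ embeds $\Gamma$, the track lies on the graph $\Sigma=\{\sigma=\hat\sigma(\pi)\}$ of a smooth map $\hat\sigma:E\to E^\perp$. Cut $\hat\sigma$ off outside a small neighbourhood of the part of $\Pi\Gamma$ where it is nonzero. It then has compact support in $U\cap E$. By convexity of $U$, the part of $\Sigma$ above $U\cap E$ lies in $U$.

There is also a smooth map $Y:E\to E_0$ which vanishes exactly on $\Pi\Gamma$, does so transversally, and equals $u$ outside a compact subset of $U\cap E$.

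For $c=2$, the Jordan theorem lets us assign signs to the regions of $E\setminus\Pi\Gamma$ that change across the curve. We glue local defining functions having these signs.

For $c=3$, identify $E_0$ with $\mathbb C$ and orient the curve. Pull its normal bundle back to a tube around it, taking the standard tube along the diagonal ends. Glue this bundle to the trivial one outside the tube by the tautological section. The result is a complex line bundle on $E$ with a section vanishing transversally on $\Pi\Gamma$. As $E$ is contractible, the bundle is trivial and the section is a function $Y_1$. Outside a compact convex subset of $U\cap E$, the ratio $Y_1/u$ is smooth and nonzero. That region is simply connected, so the ratio is of the form $e^\phi$. Cut $\phi$ off near the convex set and put $Y=e^{-\phi}Y_1$.

Now define
$$W=k\Big(\frac\alpha2s^2-t_1s\Big)+\eta\Big[\frac C2|u|^2+\frac12|\sigma|^2-\chi(\sigma)\,\sigma\cdot\hat\sigma(\pi)\Big],\qquad g=-\nabla W.$$
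Here $\chi(\sigma)=\chi_0(\sigma/N)$, where $\chi_0$ is smooth, has compact support and equals one near the origin. The Hessian in $\sigma$ of the last term is $O(1/N)$. For large $N$ the bracket is thus strongly convex in $\sigma$, with its minimum at $\sigma=\hat\sigma(\pi)$. All second derivatives of the last term are bounded, so (M₁) holds when $C$ is large and $\eta$ is then taken small.

Let $\varphi:\mathbb R^k\to[0,1]$ be smooth with compact support in $U$. Let it equal one on the support of $t-t_0$, and on the part of $\Sigma$ above the supports of $\hat\sigma$ and $Y-u$. Put
$$x=g+\varphi\,\big(t\mathbf 1-\eta C\,Y(\pi)-\Pi g\big).$$
Letting $\eta$ tend to zero gives (iii), and (M₂) follows.

The component of $x$ in $E^\perp$ is $-\nabla_\sigma W$. It vanishes exactly on $\Sigma$ and has a negative definite derivative in $\sigma$. At a point of $\Sigma$ where $\varphi<1$, we have $\Pi g=t_0\mathbf 1-\eta Cu$, $t=t_0$ and $Y=u$. Therefore
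$$x=t\mathbf 1-\eta C\,Y(\pi)\quad\text{on the whole of }\Sigma,$$
which proves (i).

In the coordinates $(\pi,\sigma-\hat\sigma(\pi))$, the derivative of $x$ on $\Sigma$ is block triangular, while $Dg$ is negative definite. So $\det DF$ has the sign of the Jacobian of $\pi\mapsto-t\mathbf 1+Y(\pi)$, with $t$ evaluated on $\Sigma$. This is (ii), for the orientation that $Y$ induces on its zero set. ∎

**Lemma 5** *Combine Lemmas 3 and 4, with $L=\mathbf 1$ and $t>\tau$ on $\Gamma\cap\overline U$. Fix $\bar d<1/\tau$. For small $h$:*

*(i) There is a continuous injection $\rho\mapsto\beta(\rho)$ on $\Gamma\cap\{t\ge\tau\}$, with $F_h(\beta(\rho))=t_h(\rho)\mathbf 1$, whose image contains all equilibria with $d\le\bar d$. The differences $\beta-g$ and $t_h-t$ tend to zero uniformly with $h$, and so does the Lipschitz constant of $t_h-t$ along $\Gamma$.*

*(ii) The economy can be chosen so that the algorithm meets no degeneracy on that curve.*

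*(iii) If $t\le\tau/2$ on the boundary of a closed tube in $U$ around a circle of $\Gamma$, the equilibria on the copy of that circle are inaccessible.*

**Proof.** Let $F^\perp$ be the component of $F$ orthogonal to $\mathbf 1$. Outside a thin tube around $g(\Gamma)$, it is bounded away from zero. Inside, transversality lets us use as coordinates the position $\theta$ along the curve and $\zeta=F^\perp$. The equation $F_h^\perp=0$ reads $\zeta=(F^\perp-F_h^\perp)(\theta,\zeta)$. By Lemma 3(ii) and the contraction principle, it has exactly one solution $\zeta(\theta)$, which is small and has a small Lipschitz constant. This proves (i).

For (ii), first add small generic multiples of $\mathbf 1$ to the $v_\beta$. This makes $F_h$ nonsingular on every bounded cell of full dimension where $F_h^\perp$ has rank $k-1$, as it does near the curve. On unbounded cells it remains close to the identity. Then translate all the $\beta$ and $v_\beta$ by one small generic vector, so that the diagonal misses the images of the faces of codimension two and is transverse to those of the facets it meets. At each change of technique, exactly one process then leaves and one enters. Sufficiently small changes of these two kinds preserve Lemma 3.

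For (iii), include the tube in $Z$. By Lemmas 4(iii) and 3(ii), we have $F_h\ll\tau\mathbf 1$ on the image by $g$ of its boundary. By Lemma 3(i), no path of equilibria over $\mathcal D$ crosses that image. By Lemma 3(iii), all equilibria inside it have positive rents. ∎

## 5 Converse of the oddity property

**Theorem 2** *Let $k\ge2$ and $r>0$. Take a finite set of strictly positive rent vectors, each marked white or black. Divide it into a first group with one more white than black, and a second group, possibly empty, with as many of each. There are an economy with two capital goods, each with a single method, and a pair $(L,d)\in\mathcal D$ such that:*

*(a) There is exactly one equilibrium for each of the given rent vectors, and no other. It is regular and has the prescribed colour.*

*(b) The Ricardo-Lemke algorithm, run from a small demand up to $2d$, finds the whole of the first group. The second group is inaccessible.*

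**Proof.** Choose $L$ so that the total rents $L\cdot\rho^i$ of the given vectors are distinct, and change the units of land so that $L=\mathbf 1$. Divide the lands into two groups in any way. The points $\Pi\rho^i$ are distinct, because $\Pi$ preserves total rent. Take $U$ containing all the $\rho^i$, let $t_0$ fall from $2$ to $1/2$ across $U$, and put $d=1$ and $\tau=1/4$.

In the triangle $U\cap E$, take the diagonal and, if the second group is not empty, a circle disjoint from it. Compactly supported diffeomorphisms of the triangle act transitively on ordered finite sets of a given size. We can therefore deform the diagonal to pass through the projections of the first group in the order white, black, …, white, and the circle to pass through those of the second group with alternating colours. Lift these curves by bump functions to a track $\Gamma$ through the $\rho^i$, oriented as in Lemma 4.

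Choose a level function that equals one on $\Gamma$ exactly at the $\rho^i$, with negative derivative at the white points and positive derivative at the black ones. The alternation makes this possible. Keep $t>3/4$ on the circle and on the line up to its last marked point, and let $t$ decrease from there on. Let $t\le\tau/2$ on the boundary of a thin tube around the circle.

Apply Lemmas 3 to 5. The solutions of $F(\beta)=\mathbf 1$ are the points $g(\rho^i)$, and $\det DF$ has the prescribed sign at each. By Lemma 3(ii), $F_h$ is injective on a fixed neighbourhood of each point and omits the value $\mathbf 1$ elsewhere.

On the cell of $\rho^i$, we have $DF_h=DF(g(\rho^i))+O(h)$ and $F_h(g(\rho^i))=\mathbf 1+O(h^2)$. That cell contains the ball of radius $h$ about $g(\rho^i)$, so its interior contains a solution of $F_h(\beta)=\mathbf 1$. Lemma 3(iv) and (v) give (a).

By Lemma 5, the algorithm follows the copy of the line and passes all its marked points before demand reaches $2$. The copy of the circle is inaccessible. This is (b). ∎

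With a single capital good there is a further restriction.

**Theorem 3** *Consider an economy with one capital good and a pair $(L,d)\in\mathcal D$ at which all equilibria are regular. The equilibria have distinct prices of the capital good. In the order of increasing price, their colours alternate, beginning with white.*

**Proof.** Let $m$ be the capital good and $K$ the column of its input coefficients, so that $A+B=rKe_m^T$. For $\pi\ge0$, consider the linear programme
$$\min\{(\ell+r\pi K)\cdot y:\ A^Ty+q\ge0,\ y\ge0\}.$$
A pair $(y,z)$ is an equilibrium if and only if it is primal and dual optimal for $\pi=z_m$. As $q\gg B^Ty\ge-A^Ty$ for some $y\ge0$, the programme is strictly feasible. The values of $z_m$ over its dual solutions therefore form a nonempty compact interval $J(\pi)\subset\mathbb R_+$, which is upper semicontinuous in $\pi$. Away from the equilibrium values, the sign of $J(\pi)-\pi$ is locally constant.

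At a regular equilibrium the programme has a unique primal and dual solution, so no other equilibrium has the same $\pi$. Nearby, $J$ is single-valued and affine, with slope $\kappa=re_m^T\bar A_I^{-1}K_I$, where $K$ is extended by zeros. Since $-\bar B_I=\bar A_I-rK_Ie_m^T$,
$$\det(-\bar B_I)=(1-\kappa)\det\bar A_I .$$
So $J(\pi)-\pi$ crosses zero downwards at white equilibria and upwards at black ones.

Finally, every good is produced at a regular equilibrium, for otherwise $\bar A_I$ would have a zero column. Equilibrium values of $\pi$ are thus positive, and $J(\pi)-\pi$ is positive at $\pi=0$. ∎

At these equilibria the price of the capital good is $\psi(\rho)$, which is nondecreasing. If there are three equilibria with rents $\rho^1\ll\rho^2\ll\rho^3$, the first is therefore white. Theorem 2 allows it to be black, so the number two in that theorem cannot be lowered.

## 6 Monotonicity and the path of rents

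Let $T$ be the disjoint union of $[0,1]$ and finitely many circles, possibly none. A *history* is a continuous map $(\gamma,\delta):T\to\mathbb R^k_+\times[d_0,d_1]$ with $0<d_0=\delta(0)<d_1=\delta(1)$. An economy with lands $L$ *follows it within $\varepsilon$* if:

- the equilibrium activity vectors for $d_0\le d\le d_1$ form the image of a continuous injection $\theta\mapsto y(\theta)$ defined on $T$;
- the demand met by $y(\theta)$ is within $\varepsilon$ of $\delta(\theta)$;
- every rent vector supporting $y(\theta)$ is within $\varepsilon$ of $\gamma(\theta)$.

**Theorem 4** *Let $k\ge3$, $r>0$, $L\gg0$ and $\varepsilon>0$. Every history is followed within $\varepsilon$ by an economy with three capital goods, each with a single method, such that $(L,d)\in\mathcal D$ for $0<d\le d_1$. The Ricardo-Lemke algorithm, run from a small demand up to $d_1$, traces the image of $[0,1]$. The images of the circles are inaccessible.*

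*If there is no circle and $\delta$ is strictly increasing, the economy can be chosen so that the algorithm makes no U-turn and the equilibrium activity levels are unique for every $d\le d_1$.*

**Proof.** Change units so that $L=\mathbf 1$, and divide the lands into three groups. Approximate $\gamma$ by a smooth map into $U$, with $R$ large. Extend its arc inside $U$ at both ends, so that it joins the diagonal near $s=0$ and near $s=R$, and continue along the diagonal. A generic smooth curve in three dimensions is embedded. After a small perturbation with compact support in $U$, we thus have a track $\Gamma$.

Approximate $\delta$ by a smooth function with the same values at $0$ and $1$, positive derivatives there, and values strictly between $d_0$ and $d_1$ elsewhere. If $\delta$ is strictly increasing on $[0,1]$, take the derivative positive throughout. Let $t$ be its reciprocal on the corresponding part of $\Gamma$.

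Put $\tau=1/(2d_1)$. Choose $t_0$ greater than $1/d_0$ at $s=0$, and between $\tau$ and $1/d_1$ at $s=R$. Extend $t$ along the two added parts of the line with negative derivative. Then extend it to a level function with $t\le\tau/2$ on the boundaries of thin tubes around the circles.

Apply Lemmas 3 to 5, with $\bar d=d_1$ and with $Z$ containing a neighbourhood of the image of $T$. The function $t_h$ is strictly decreasing on the added parts and near the two ends of the arc. On the rest of $\Gamma$ it lies strictly between $1/d_1$ and $1/d_0$. So the equilibria with $d_0\le d\le d_1$ form a copy of $T$, after a small change of parameter on the arc. Their demands are $1/t_h$, and their rents are controlled by Lemma 3(iii). The assertions on the algorithm and the circles follow from Lemma 5(ii) and (iii).

In the last case of the theorem, $t_h$ is strictly decreasing along the whole curve, so each demand is met exactly once. ∎

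For instance, take $\gamma=(2-\delta)\mathbf 1$, with $\delta$ rising from $1$ to $3/2$. Demand grows by half and every rent falls by about half. By (4), corn becomes cheaper. Yet the equilibrium is unique, apart from the usual indeterminacy of prices at changes of technique, and the algorithm never turns back.

In this construction the prices of the capital goods are affine in the rents. Within that class, three goods are necessary.

**Theorem 5** *Let $k\ge3$. There are a history without circles, with $\delta$ strictly increasing, and an $\varepsilon>0$ with the following property. No economy with at most two capital goods, whose prices are affine in the rents, follows that history within $\varepsilon$.*

**Proof.** Let $\Psi$ be a $2\times k$ matrix with orthonormal rows. Choose nonzero vectors $u_1,\dots,u_{k-1}$ that positively span $\ker\Psi$. For each $i$, take a first and a second short segment in $\mathbb R^k_{++}$, parallel to the first and the second row of $\Psi$, whose midpoints differ by $u_i$.

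Suppose an economy follows, within a small $\varepsilon$, a history containing these segments, and let $\Psi'$ be close to $\Psi$. The rents supporting $y(\theta)$ form a compact convex set, upper semicontinuous in $\theta$. The projections of the two segments by $\Psi$ cross transversally. By Kakutani's theorem, there are equilibrium rents $\rho_i$ and $\rho_i'$, near the two midpoints, with $\Psi'\rho_i=\Psi'\rho_i'$. The differences $\rho_i'-\rho_i$ are close to the $u_i$. So they positively span $\ker\Psi'$ and have length greater than $2\varepsilon$.

By compactness, finitely many of these neighbourhoods cover all matrices with orthonormal rows. Let $\gamma$ run through all the corresponding first segments, then through all the second ones, while $\delta$ increases. Take $\varepsilon$ small enough for all of them.

If an economy of the stated type followed this history, its $\psi$ would be constant along $\ker\Psi'$ for some $\Psi'$. Corollary 1 would give $L\cdot(\rho_i'-\rho_i)\ge0$ for each $i$. Since the differences span positively, all these numbers would be zero. The proof of Corollary 1 then gives $p(\rho_i')=p(\rho_i)$, and (2) holds with equality. By Lemma 1, $\rho_i$ and $\rho_i'$ support the same activity levels. This is impossible, as they are more than $2\varepsilon$ apart. ∎

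## 7 Ricardian rent and earlier arbitrariness theorems

The model goes back to Sraffa (1960). D'Agata (1983) showed that intensive rent can lead to several equilibria, and Freni (2016) gives three steady states in a related growth model with a single capital good. Erreygers (1995) stated the condition on the signs of the determinants. Bidard and Erreygers (1998) obtained the count of colours without land, and Bidard (2012) extended it to land and connected it with the parametric algorithm. Opocher and Steedman (2015) examine the failures of the usual laws of input demand in the long run. These works give necessary properties and particular counterexamples, whereas Theorems 1, 2 and 4 are converses.

The questions are modelled on the theory of exchange. Sonnenschein (1973), Mantel (1974) and Debreu (1974) showed that excess demand is essentially arbitrary, Debreu with as many consumers as goods. Corollary 2 is the classical counterpart, with capital goods in the place of consumers and no preferences. For fewer consumers, Diewert (1977) and Geanakoplos and Polemarchakis (1980) identified the restrictions on derivatives at a point. Theorem 1 is global and covers every number of capital goods. Mas-Colell (1977) characterized the equilibrium price sets of exchange economies, and Theorem 2 answers the same question with three produced goods, whatever the number $k\ge2$ of lands. In capital theory, the closest result we know is Mas-Colell (1989), which concerns steady-state consumption as a function of the rate of interest. Here that rate is fixed and the rents vary.

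Two ideas in the proofs are borrowed. Obtaining joint concavity from a large quadratic term is familiar from Boldrin and Montrucchio (1986). The proof of Theorem 3 adapts the parametric linear programme used by Adsul, Garg, Mehta and Sohoni (2011) for games of rank one.

## 8 Conclusion

Ricardo's law of rent holds at constant prices of the capital goods. When those prices move, two capital goods and two lands are enough to leave only the count of colours. Three capital goods and three lands are enough to make the path of rents arbitrary, even under uniqueness. Joint production plays no part in these results.

The economies constructed here have many methods, and $r$ is close to the maximum rate of profit of their capital industries. Bounds on either feature may restore quantitative laws. Inaccessibility has been proved only for curves on which the land areas and the demand for corn vary, not for curves that also introduce stocks of capital goods. It remains open whether two capital goods suffice in Theorem 4 when their own industries have a choice of methods.

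## References

[1] Adsul, B., Garg, J., Mehta, R. and Sohoni, M. (2011), Rank-1 bimatrix games: a homeomorphism and a polynomial time algorithm, *Proceedings of the 43rd ACM Symposium on Theory of Computing*, 195-204

[2] Bidard, C. (2012), The Ricardo-Lemke parametric algorithm on oddity and uniqueness, EconomiX Working Paper 2012-41

[3] Bidard, C. and Erreygers, G. (1998), The number and type of long-term equilibria, *Journal of Economics*, 67, 181-205

[4] Boldrin, M. and Montrucchio, L. (1986), On the indeterminacy of capital accumulation paths, *Journal of Economic Theory*, 40, 26-39

[5] D'Agata, A. (1983), The existence and unicity of cost-minimizing systems in intensive rent theory, *Metroeconomica*, 35, 147-58

[6] Debreu, G. (1974), Excess demand functions, *Journal of Mathematical Economics*, 1, 15-21

[7] Diewert, W.E. (1977), Generalized Slutsky conditions for aggregate consumer demand functions, *Journal of Economic Theory*, 15, 353-62

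[8] Erreygers, G. (1995), On the uniqueness of square cost-minimizing techniques, *The Manchester School*, 63, 145-66

[9] Freni, G. (2016), Back to the sixties: a note on multi-primary-factor linear models with homogeneous capital, MPRA Paper 73677

[10] Geanakoplos, J. and Polemarchakis, H. (1980), On the disaggregation of excess demand functions, *Econometrica*, 48, 315-31

[11] Kurz, H.D. and Salvadori, N. (1995), *Theory of Production: A Long-Period Analysis*, Cambridge, Cambridge University Press

[12] Mantel, R. (1974), On the characterization of aggregate excess demand, *Journal of Economic Theory*, 7, 348-53

[13] Mas-Colell, A. (1977), On the equilibrium price set of an exchange economy, *Journal of Mathematical Economics*, 4, 117-26

[14] Mas-Colell, A. (1989), Capital theory paradoxes: anything goes, in Feiwel, G.R. (ed.), *Joan Robinson and Modern Economic Theory*, London, Macmillan

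[15] Opocher, A. and Steedman, I. (2015), *Full Industry Equilibrium*, Cambridge, Cambridge University Press

[16] Ricardo, D. (1817), *On the Principles of Political Economy and Taxation*, London, John Murray

[17] Rockafellar, R.T. (1970), *Convex Analysis*, Princeton, Princeton University Press

[18] Sonnenschein, H. (1973), Do Walras' identity and continuity characterize the class of community excess demand functions?, *Journal of Economic Theory*, 6, 345-54

[19] Sraffa, P. (1960), *Production of Commodities by Means of Commodities*, Cambridge, Cambridge University Press
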